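# The distance between two ellipsoids has at most four local minima on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of local minima in the nonconvex problem of finding the distance between the boundaries of two ellipsoids in $\mathbb R^d$. Numerical experiments led Dolgopolik to conjecture that this number is always two. We prove that for arbitrary shapes, orientations and centres, and in every dimension, the number of strict local minimisers averaged over the sizes of the two ellipsoids is at most four. The constant four is best possible, and the same sharp bound holds for the Celis–Dennis–Tapia problem. More generally, for quadratic programs with $m$ ellipsoidal constraints the average is bounded by a constant depending only on $m$. If the $m$ right-hand sides are randomly perturbed by a relative amount $\sigma$, the expected number of strict local minimisers is at most $(Cm/\sigma)^m$, regardless of the dimension and the matrices. Averaging is necessary: we show that the largest possible number of strict local minimisers for two nested ellipsoids is of order $d^2$.

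## 1. Introduction

The distance between the boundaries of two ellipsoids in $\mathbb R^d$ can be computed globally by the eigenvalue method of Iwata, Nakatsukasa and Takeda [9] in $O(d^6)$ operations. Dolgopolik [6] showed experimentally that in high dimensions a local method, restarted once at the antipodal pair of points, is much faster. In all his comparisons it also found the global solution. As an explanation he suggested that the problem has only two local minima in every dimension, and he posed the justification of this observation as an open problem.

For one quadratic constraint a statement of this kind is classical. Martínez [11] proved that a quadratic function has at most one local nonglobal minimiser on a sphere, and extensions to an indefinite constraint are given in [1]. Less is known for two constraints, and in particular for the Celis–Dennis–Tapia (CDT) problem of minimising a quadratic function over the intersection of two ellipsoids [2, 3]. Local nonglobal minimisers of homogeneous problems were analysed in [16]. To the best of our knowledge, the published bounds for arbitrary data with $m\ge2$ constraints in $\mathbb R^n$ count all KKT points and grow like $n^m$ [13]. Degtyarev, Itenberg and Kharlamov [5] showed that an intersection of three real quadrics can have about $n^2/4$ components. Average-case results such as [8, 10] assume that the matrices themselves are Gaussian.

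The main goal of this paper is to show that a dimension-free bound holds for *arbitrary* matrices, provided one averages over the $m$ right-hand sides of the constraints. For $m=2$ we find the sharp constant, which is four. Thus a random choice of just two numbers, the sizes of the ellipsoids, keeps the expected number of local minima bounded as the dimension grows. This also gives a smoothed bound in the sense of Spielman and Teng [17] that involves neither the dimension nor any condition number. We then determine the order of the worst case, which is $d^2$. In particular, the conjecture from [6] is false as stated.

The proof of the average bound writes the mean number of local minimisers as an integral of Hessian determinants of the lowest eigenvalues of the Lagrangian. We dominate this integrand by a mixed discriminant of the Hessians of Ky Fan's concave eigenvalue sums [7]. The integral of the latter is bounded by a volume, which is a known property of mixed Monge–Ampère measures (see Passare and Rullgård [14]). The result is analogous to the bounds for low levels in hyperplane arrangements [4]. Our worst-case construction exhibits the quadratic growth that was found in [5] for general quadrics by a different method. It encodes a polynomial of degree about $d^2/8$ in $d$ variables, in the spirit of Paterson and Stockmeyer [15].

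The paper is organised as follows. Section 2 is devoted to the average case. The general inequality is stated in Subsection 2.1 and proved in Subsection 2.2. It is applied to ellipsoids in Subsection 2.3, and its sharpness is shown in Subsection 2.4. Section 3 contains the upper and lower bounds in the worst case.

## 2. The number of local minima: the average case

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean inner product and norm. Given centres $z_1,z_2\in\mathbb R^d$, $d\ge2$, positive definite matrices $Q_1,Q_2$, and numbers $s_1,s_2>0$, put
$$
\mathcal E_i=\{x\in\mathbb R^d\mid\langle x-z_i,Q_i(x-z_i)\rangle\le s_i\}.
$$
The problem of finding the distance between the boundaries of these ellipsoids has the form
$$
\min\ \|x_1-x_2\|^2\quad\text{subject to}\quad\langle x_i-z_i,Q_i(x_i-z_i)\rangle=s_i,\quad i\in\{1,2\}.\tag{1}
$$
Changing $s_i$ dilates $\mathcal E_i$ about its centre. It is convenient to begin with a more general homogeneous problem.

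### 2.1. A homogeneous problem

Let $A_0,\dots,A_m$ be real symmetric matrices of order $n$. Denote
$$
a(x)=\big(\langle x,A_1x\rangle,\dots,\langle x,A_mx\rangle\big),\qquad W=\operatorname{co}\{a(x)\mid\|x\|=1\}\subset\mathbb R^m .
$$
For $s\in\mathbb R^m$ consider the problem
$$
\min\ \langle x,A_0x\rangle\quad\text{subject to}\quad\|x\|=1,\quad a(x)=s.\tag{2}
$$
In this problem the points $x$ and $-x$ are always counted as one. Let $\nu(s)$ be the number of strict local minimisers.

By Sard's theorem almost every $s$ is a regular value of the restriction of $a$ to the unit sphere, and then the feasible set is a compact manifold. For such $s$ let $\nu_i(s)$ be the number of nondegenerate critical points of Morse index at most $i$. The functions $\nu$ and $\nu_i$ are semialgebraic, hence measurable, and they vanish outside $W$.

Put
$$
K_1=2,\qquad K_m=\min\big\{(m!)^2,\ (m+1)(2m+1)^m\big\}\quad\text{for } m\ge2,
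$$
so that $K_2=4$.

**Theorem 1.** *For all $n$, all matrices $A_0,\dots,A_m$ and all $i\ge0$ one has*
$$
\int_W\nu(s)\,ds\le K_m\operatorname{vol}W,\qquad\int_W\nu_i(s)\,ds\le\sum_{k=1}^{m+i+1}(2k-1)^m\operatorname{vol}W .
$$

### 2.2. Analysis of the problem

We may suppose that $n>m$, since otherwise problem (2) is infeasible for almost every $s$. For $\lambda\in\mathbb R^m$ let
$$
H(\lambda)=A_0+\lambda_1A_1+\dots+\lambda_mA_m .
$$
Denote its eigenvalues by $\theta_1(\lambda)\le\dots\le\theta_n(\lambda)$, and let $\Omega$ be the open set on which all of them are simple.

For $\lambda\in\Omega$ choose corresponding unit eigenvectors $v_1,\dots,v_n$ and put
$$
c_{ij}=\sqrt{\frac{2}{\theta_j-\theta_i}}\ \big(\langle v_i,A_1v_j\rangle,\dots,\langle v_i,A_mv_j\rangle\big)^T\in\mathbb R^m,\qquad i<j .
$$
The standard formulae for the derivatives of a simple eigenvalue read
$$
\nabla\theta_k=a(v_k),\qquad\nabla^2\theta_k=\sum_{i<k}c_{ik}c_{ik}^T-\sum_{j>k}c_{kj}c_{kj}^T.\tag{3}
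$$

By Ky Fan's principle [7], the sum $\Theta_k=\theta_1+\dots+\theta_k$ is the minimum of $\operatorname{tr}(\Pi H(\lambda))$ over all orthogonal projectors $\Pi$ of rank $k$. Hence it is concave on $\mathbb R^m$. By (3), on $\Omega$ one has
$$
S_k:=-\nabla^2\Theta_k=\sum_{i\le k<j}c_{ij}c_{ij}^T.\tag{4}
$$
We also set $\Theta_0=0$ and $S_0=0$.

The first lemma allows one to disregard multiple eigenvalues.

**Lemma 1.** *Fix $A_1,\dots,A_m$. For almost every $A_0$ the following holds for almost every $s$: if a feasible point of (2) is an eigenvector of $H(\lambda)$, then $\lambda\in\Omega$.*

*Proof.* Consider the triples $(H,\lambda,x)$, where $H$ is a symmetric matrix, $\lambda\in\mathbb R^m$, and $x$ is a unit eigenvector of $H$. For fixed $x$ the admissible matrices $H$ form a linear space of dimension $1+n(n-1)/2$. Therefore the triples form a smooth manifold of dimension $n(n+1)/2+m$.

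In each of these linear spaces the matrices with a multiple eigenvalue form a proper algebraic subset, so the corresponding triples form a null set. The map
$$
(H,\lambda,x)\mapsto(A_0,s)=\Big(H-\sum_{l=1}^m\lambda_lA_l,\ a(x)\Big)
$$
is a smooth map between manifolds of equal dimension. Hence it takes this set to a null set, and Fubini's theorem completes the proof. ∎

For symmetric matrices $B_1,\dots,B_m$ of order $m$, denote by $M(B_1,\dots,B_m)$ the coefficient of $t_1\cdots t_m$ in the polynomial $\det(t_1B_1+\dots+t_mB_m)$. It is linear in each argument, and $M(B,\dots,B)=m!\det B$. If $B_l=\sum_eb_{l,e}b_{l,e}^T$, then by the Cauchy–Binet formula all coefficients of this polynomial are nonnegative and
$$
M(B_1,\dots,B_m)=\sum_{e_1,\dots,e_m}\det(b_{1,e_1},\dots,b_{m,e_m})^2.\tag{5}
$$

Let $\Omega_k$ be the set of those $\lambda\in\Omega$ for which $v_k$ satisfies the second order necessary optimality condition
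$$
\langle\xi,(H(\lambda)-\theta_kI)\xi\rangle\ge0\quad\text{for all }\xi\perp v_k,A_1v_k,\dots,A_mv_k.\tag{6}
$$
The next lemma is the main step of the proof.

**Lemma 2.** *The set $\Omega_k$ is empty for $k>m+1$. If $m\ge2$, then for every $\lambda\in\Omega$ one has*
$$
\sum_{k\,:\,\lambda\in\Omega_k}\big|\det\nabla^2\theta_k(\lambda)\big|\le M(S_1,\dots,S_m).\tag{7}
$$
*If $m=1$, this inequality holds with the right-hand side doubled.*

*Proof.* Let $\lambda\in\Omega_k$. Denote by $U$ the matrix with columns $c_{ik}$, $i<k$, and by $V$ the matrix with columns $c_{kj}$, $j>k$. Then $\nabla^2\theta_k=UU^T-VV^T$. Write a vector $\xi\perp v_k$ as
$$
\xi=\sum_{i<k}\frac{p_i\,v_i}{\sqrt{\theta_k-\theta_i}}+\sum_{j>k}\frac{q_j\,v_j}{\sqrt{\theta_j-\theta_k}} .
$$
In these coordinates condition (6) takes the form
$$
Up+Vq=0\quad\Longrightarrow\quad\|p\|\le\|q\|.\tag{8}
$$
In particular, $U$ is injective, which gives $k\le m+1$.

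We claim that
$$
\big|\det\nabla^2\theta_k\big|\le\sum_{k<j_k<\dots<j_m\le n}\det(c_{1k},\dots,c_{k-1,k},c_{kj_k},\dots,c_{kj_m})^2.\tag{9}
$$
For $k=m+1$ the sum consists of the single term $\det(U)^2$. After an orthogonal change of coordinates in $\mathbb R^m$ one has
$$
U=\begin{pmatrix}U_1\\0\end{pmatrix},\qquad V=\begin{pmatrix}V_1\\V_2\end{pmatrix},
$$
where $U_1$ is invertible of order $k-1$. Determinants of empty blocks are taken to be $1$. By the Cauchy–Binet formula the right-hand side of (9) equals $\det(U_1)^2\det(V_2V_2^T)$.

If $V_2V_2^T$ is singular, then $U^T$ and $V^T$ have a common nonzero null vector, and both sides of (9) vanish. Otherwise let $\Pi=I-V_2^T(V_2V_2^T)^{-1}V_2$ be the orthogonal projector onto $\ker V_2$, and put $Z=U_1^{-1}V_1\Pi$. Taking the Schur complement of the lower right block, one obtains
$$
\begin{aligned}
\big|\det(UU^T-VV^T)\big|&=\det(V_2V_2^T)\,\big|\det(U_1U_1^T-V_1\Pi V_1^T)\big|\\
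&=\det(V_2V_2^T)\det(U_1)^2\,\big|\det(I-ZZ^T)\big| .
\end{aligned}
$$
For $q\in\ker V_2$ the vector $p=-Zq$ satisfies $Up+Vq=0$. Hence $\|Z\|\le1$ by (8), and so $0\le\det(I-ZZ^T)\le1$. This proves (9).

By (4) and (5), the right-hand side of (7) is the sum of $\det(c_{e_1},\dots,c_{e_m})^2$ over all tuples of pairs such that $e_l=(i,j)$ satisfies $i\le l<j$. Each term of (9) occurs in this sum. Indeed, take $e_l=(l,k)$ for $l<k$ and $e_l=(k,j_l)$ for $l\ge k$, and note that $j_l>l$.

If $m\ge2$, then $k$ is the only index common to all pairs of such a tuple. Consequently, different terms of (9), taken over all $k$, correspond to different tuples, and (7) follows. If $m=1$, only the pair $(1,2)$ can be used twice. ∎

The following estimate is a form of the formula for the total mass of a mixed Monge–Ampère measure [14]. We include a proof for completeness.

**Lemma 3.** *Let $h$ be the support function of a compact convex set $C\subset\mathbb R^m$. Suppose that $F_1,\dots,F_m$ are convex functions on $\mathbb R^m$, twice continuously differentiable on an open set $\Omega$, and that each $F_l-h$ is bounded above. Then*
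$$
\int_\Omega M(\nabla^2F_1,\dots,\nabla^2F_m)\,d\lambda\le m!\operatorname{vol}C .
$$

*Proof.* First let $G$ be a smooth convex function with $|G-h|$ bounded. The gradient inequality shows that $\nabla G$ takes values in $C$. It attains every $s\in\operatorname{int}C$, because $G-\langle s,\cdot\rangle$ is coercive. The preimage of a regular value of $\nabla G$ is convex and discrete, so it contains at most one point. By the area formula and Sard's theorem,
$$
\int_{\mathbb R^m}\det\nabla^2G\,d\lambda=\operatorname{vol}C .
$$

If $G_1,\dots,G_m$ are such functions and $t_l>0$, the same argument applied to $\sum t_lG_l$ gives
$$
\int_{\mathbb R^m}\det\Big(\sum_{l}t_l\nabla^2G_l\Big)d\lambda=(t_1+\dots+t_m)^m\operatorname{vol}C .
$$
The coefficients of the integrand, viewed as a polynomial in $t$, are nonnegative and therefore integrable. Comparing coefficients, one gets
$$
\int_{\mathbb R^m}M(\nabla^2G_1,\dots,\nabla^2G_m)\,d\lambda=m!\operatorname{vol}C.\tag{10}
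$$

Now fix a compact set $E\subset\Omega$. For large $R$ the convex function $\max\{F_l,h-R\}$ coincides with $F_l$ near $E$ and differs from $h$ by a bounded function. Its mollifications $G_l$ are smooth and convex, with $|G_l-h|$ bounded, and their Hessians converge to $\nabla^2F_l$ uniformly on $E$. Since the integrand in (10) is nonnegative, the required inequality holds with $E$ in place of $\Omega$. It remains to exhaust $\Omega$ by compact sets. ∎

*Proof of Theorem 1.* Suppose first that $A_0$ has the property from Lemma 1. For almost every $s$, the Lagrange multiplier rule and Lemma 1 show that each critical point of (2) has the form $\pm v_k(\lambda)$ with $\lambda\in\Omega$. By (3), $\nabla\theta_k(\lambda)=s$. Different critical points correspond to different pairs $(k,\lambda)$, and for a local minimiser one has $\lambda\in\Omega_k$. Hence the number of all local minimisers is at most
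$$
\widehat\nu(s)=\sum_{k=1}^{m+1}\#\{\lambda\in\Omega_k\mid\nabla\theta_k(\lambda)=s\}.
$$
By the area formula,
$$
\int_W\widehat\nu(s)\,ds=\sum_{k=1}^{m+1}\int_{\Omega_k}\big|\det\nabla^2\theta_k\big|\,d\lambda.\tag{11}
$$

Let $h$ be the support function of $-W$. Every eigenvalue satisfies $-\theta_j\le h+\|A_0\|$. Thus Lemma 3 applies to the functions $F_k=-\Theta_k/k$, whose Hessians are $S_k/k$, and yields
$$
\int_\Omega M(S_1,\dots,S_m)\,d\lambda\le(m!)^2\operatorname{vol}W .
$$
By Lemma 2, the quantity (11) is at most $(m!)^2\operatorname{vol}W$ if $m\ge2$, and at most $2\operatorname{vol}W$ if $m=1$.

Next, $\nabla^2\theta_k=S_{k-1}-S_k$ is a difference of positive semidefinite matrices. Simultaneous diagonalisation gives $|\det\nabla^2\theta_k|\le\det(S_{k-1}+S_k)$. Applying Lemma 3 with all functions equal to $-(\Theta_{k-1}+\Theta_k)/(2k-1)$, one obtains
$$
\int_\Omega\big|\det\nabla^2\theta_k\big|\,d\lambda\le(2k-1)^m\operatorname{vol}W.\tag{12}
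$$
Summing (12) over $k\le m+1$ gives the second bound in the definition of $K_m$.

If $v_k(\lambda)$ is a critical point of Morse index at most $i$, then $k-1\le m+i$. Indeed, $H(\lambda)-\theta_kI$ has $k-1$ negative eigenvalues on $v_k^\perp$, and the tangent space has codimension $m$ in $v_k^\perp$. The area formula and (12) therefore give the estimate for $\nu_i$.

Finally, let $A_0$ be arbitrary. Choose matrices $A_0^j\to A_0$ with the property from Lemma 1, and let $\widehat\nu^{\,j}$ and $\nu_i^j$ be the corresponding counting functions. The feasible set of (2) does not depend on $j$. For large $j$, any given neighbourhood of a strict local minimiser contains a local minimiser of the perturbed problem. Nondegenerate critical points also persist, together with their indices. Hence, almost everywhere,
$$
\nu\le\liminf_{j\to\infty}\widehat\nu^{\,j},\qquad\nu_i\le\liminf_{j\to\infty}\nu_i^j,
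$$
and Fatou's lemma completes the proof. ∎

**Remark 1.** Each connected component of the feasible set of (2) contains a local minimiser. Thus the proof also shows that the intersection of the $m$ quadrics $\langle x,(A_l-s_lI)x\rangle=0$ in real projective space has at most $K_m$ components on average over $s\in W$. For an individual $s$ and $m=3$ this number can be of order $n^2$ [5].

### 2.3. Problems with ellipsoidal constraints

Let $\xi_0,\dots,\xi_m$ be independent standard exponential random variables. The vector $(\xi_1/\xi_0,\dots,\xi_m/\xi_0)$ has the probability density
$$
\rho_m(s)=\frac{m!}{(1+s_1+\dots+s_m)^{m+1}},\qquad s\in(0,\infty)^m .
$$
Each of its coordinates has median $1$.

**Theorem 2.** *Let $f,g_1,\dots,g_m$ be polynomials of degree at most two on $\mathbb R^n$. Suppose that all $g_l$ are nonnegative and that their sum has a positive definite Hessian. Let $N(s)$ be the number of strict local minimisers of $f$ subject to $m$ constraints, the $l$-th of which is either $g_l(x)=s_l$ or $g_l(x)\le s_l$. Then*
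$$
\int N(s)\rho_m(s)\,ds\le K_m.\tag{13}
$$
*Moreover, if $0<\sigma<1$ and $s$ is uniformly distributed on $[1-\sigma,1]^m$, then*
$$
\mathbb E\,N(s)\le\frac{K_m(m+1)^{m+1}}{m!\,\sigma^m}\le\Big(\frac{Cm}{\sigma}\Big)^m,\tag{14}
$$
*where $C$ is an absolute constant.*

*Proof.* Replace each inequality constraint by $g_l(x)+\zeta_l^2=s_l$, where $\zeta_l$ is a new variable. The assumptions are preserved, and every strict local minimiser lifts to at least one strict local minimiser of the new problem. So it suffices to consider equality constraints.

Let $\widehat f(x,x_0)$ and $\widehat g_l(x,x_0)$ be the quadratic forms that equal $f$ and $g_l$ at $x_0=1$. The forms $\widehat g_l$ are positive semidefinite, and $x_0^2+\sum_l\widehat g_l$ is positive definite. Take the latter form as the square of the Euclidean norm on $\mathbb R^{n+1}$. Consider problem (2) with objective $\widehat f$ and constraints $\widehat g_l=s_l'$, where
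$$
s'=\frac{s}{1+s_1+\dots+s_m}.
$$

The map $x\mapsto\pm(x,1)/\sqrt{1+s_1+\dots+s_m}$ is a homeomorphism of the original feasible set onto the feasible set of this problem with antipodal points identified. It multiplies the objective by a positive constant. Therefore $N(s)=\nu(s')$.

The set $W$ lies in the simplex $\{s'\ge0,\ \sum_l s_l'\le1\}$, whose volume is $1/m!$. The Jacobian of the map $s\mapsto s'$ equals $(1+s_1+\dots+s_m)^{-m-1}$. Hence (13) follows from Theorem 1.

On $[1-\sigma,1]^m$ one has $\rho_m\ge m!/(m+1)^{m+1}$, which gives the first inequality in (14). The second follows from the definition of $K_m$ and the estimate $(m+1)^m/m!\le e^{m+1}$. ∎

Problem (1) satisfies the assumptions of Theorem 2 with $n=2d$ and $m=2$. So does the CDT problem of minimising an arbitrary quadratic function over $\mathcal E_1\cap\mathcal E_2$, with $n=d$. We arrive at the following result.

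**Corollary 1.** *Fix any $d$, $z_1$, $z_2$, $Q_1$ and $Q_2$. If $(s_1,s_2)$ has density $\rho_2$, then the expected number of strict local minimisers of problem (1) is at most $4$. If $(s_1,s_2)$ is uniformly distributed on $[1-\sigma,1]^2$, this expectation is at most $54/\sigma^2$. Both statements also hold for the CDT problem.*

**Remark 2.** The second estimate has a deterministic consequence. In any dimension, at most $54/\sigma^2$ strict local minimisers can persist and remain distinct while $s$ ranges over $[1-\sigma,1]^2$. A large collection of local minima is therefore necessarily sensitive to the sizes of the ellipsoids.

### 2.4. Sharpness and the restarting procedure

Let
$$
h_i(u)=\langle z_i,u\rangle+\sqrt{s_i\langle u,Q_i^{-1}u\rangle}
$$
be the support function of $\mathcal E_i$, and put $\delta=h_2-h_1$. The inclusion $\mathcal E_1\subset\operatorname{int}\mathcal E_2$ holds if and only if $\delta>0$ on the unit sphere.

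**Lemma 4.** *Let $\mathcal E_1\subset\operatorname{int}\mathcal E_2$, and let $u$ be a (strict) local minimiser of $\delta$ on the unit sphere. Then $(\nabla h_1(u),\nabla h_2(u))$ is a (strict) local minimiser of problem (1), and the distance between these two points equals $\delta(u)$.*

*Proof.* The map $\nabla h_i$ is a homeomorphism of the unit sphere onto the boundary of $\mathcal E_i$. Since $u$ is a critical point and $\delta$ is positively homogeneous, one has $\nabla h_2(u)-\nabla h_1(u)=\delta(u)u$.

For a nearby feasible pair $(x_1,x_2)$ write $x_2=\nabla h_2(u')$, where $u'$ is a unit vector close to $u$. Then
$$
\|x_2-x_1\|\ge\langle x_2-x_1,u'\rangle\ge\delta(u')\ge\delta(u).
$$
In the strict case, equality throughout forces $u'=u$ and $\langle x_1,u\rangle=h_1(u)$, that is, $x_1=\nabla h_1(u)$. ∎

**Proposition 1.** *For problem (1) the constant $4$ in Corollary 1 cannot be decreased in any dimension $d\ge2$, even if only nested configurations are counted.*

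*Proof.* For $L\ge2$ put $z_1=z_2=0$ and
$$
Q_1^{-1}=\operatorname{diag}(L^2,L^{-6},\dots,L^{-6}),\qquad Q_2^{-1}=\operatorname{diag}(L^4,1,2,\dots,2).
$$
Suppose that $r=\sqrt{s_1/s_2}$ lies in $[2/L,L/2]$. Then the ellipsoids are nested.

For a unit vector with a fixed first coordinate, $h_1$ is fixed, while $h_2$ is minimal exactly when $u_3=\dots=u_d=0$. For such vectors, with $p=u_1^2$, one has
$$
\frac{\delta}{\sqrt{s_2}}=\sqrt{1+(L^4-1)p}-r\sqrt{L^{-6}+(L^2-L^{-6})p}.
$$
The derivative with respect to $p$ is negative at $p=0$ and positive at $p=1$. Its vanishing is equivalent to a linear equation in $p$, so it has a unique zero $p_*\in(0,1)$.

Thus $\delta$ has exactly four global minimisers $(\pm\sqrt{p_*},\pm\sqrt{1-p_*},0,\dots,0)$. By Lemma 4, problem (1) has at least four strict local minimisers. The probability that $r\in[2/L,L/2]$ tends to $1$ as $L\to\infty$. ∎

**Remark 3.** The constant is also sharp for the CDT problem. Minimise $-\|x\|^2$ on $\mathbb R^m$ subject to $x_l^2+\varepsilon\sum_{j\ne l}x_j^2\le s_l$ for $l=1,\dots,m$. For fixed $s$ and small $\varepsilon>0$ there are $2^m$ points at which all constraints are active. Adding the constraints shows that these points are precisely the global minimisers. Hence the best constant in (13) is at least $2^m$.

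**Remark 4.** The restarting procedure from [6] replaces a computed pair $(x_1,x_2)$ with $(2z_1-x_1,2z_2-x_2)$. In the example from Proposition 1, add a small positive number to the entries $(1,2)$ and $(2,1)$ of $Q_1^{-1}$. This decreases $\delta$ where $u_1u_2>0$ and increases it where $u_1u_2<0$. The two minimisers with $u_1u_2<0$ therefore give rise to an antipodal pair of local nonglobal minimisers. The restart maps each of them exactly onto the other, so it cannot guarantee global optimality even in the plane.

## 3. The number of local minima: the worst case

In this section we put $s_1=s_2=1$ and show that without averaging there is no dimension-free bound.

**Theorem 3.** *If the boundaries of two ellipsoids in $\mathbb R^d$ are disjoint, then problem (1) has at most $(d+1)(d+2)$ strict local minimisers. For every $d\ge5$ there exist ellipsoids $\mathcal E_1\subset\operatorname{int}\mathcal E_2$, arbitrarily close to concentric balls of radii $1$ and $2$, for which it has at least $\lfloor d^2/16\rfloor$ strict local minimisers.*

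### 3.1. The upper bound

Every strict local minimiser gives rise to a nearby local minimiser after a small translation of $\mathcal E_1$. It therefore suffices to bound the number of all local minimisers for almost every value of $z_1-z_2$.

At a KKT point the vector $w=x_1-x_2$ is nonzero, so both Lagrange multipliers are nonzero. With $\alpha$ and $\beta$ denoting their reciprocals, the stationarity conditions read
$$
x_1=z_1+\alpha Q_1^{-1}w,\qquad x_2=z_2-\beta Q_2^{-1}w .
$$
Eliminating $x_1$ and $x_2$, one obtains the system
$$
(I-\alpha Q_1^{-1}-\beta Q_2^{-1})w=z_1-z_2,\qquad\alpha^2\langle w,Q_1^{-1}w\rangle=1,\qquad\beta^2\langle w,Q_2^{-1}w\rangle=1.\tag{15}
$$
These operations preserve nonsingularity of solutions.

The last two equations define a smooth manifold of dimension $d$. By Sard's theorem, for almost every $z_1-z_2$ all real solutions of (15) are nonsingular. The objective of (1) is then a Morse function on the feasible set.

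With respect to the groups of variables $w$ and $(\alpha,\beta)$, system (15) consists of $d$ equations of bidegree $(1,1)$ and two of bidegree $(2,2)$. By the multihomogeneous Bézout theorem [12], the number of its nonsingular solutions is at most the coefficient of $a^db^2$ in $(a+b)^d(2a+2b)^2$. This coefficient equals $2(d+1)(d+2)$.

The feasible set is a compact connected manifold of dimension $2d-2\ge2$. If there are $N$ local minimisers, the Morse inequalities give at least $N-1$ critical points of index one, and there is also a maximiser. Hence $2N\le2(d+1)(d+2)$. ∎

### 3.2. The lower bound

Let $X\subset\mathbb R^n$ be closed and $f$ be continuous. We call a bounded open set $U\subset\mathbb R^n$ a *well* of $f$ on $X$ if the value of $f$ at some point of $X\cap U$ is less than all its values on $X\cap\partial U$. Every well contains a local minimiser.

**Lemma 5.** *Let $U$ be a well of $f$ on $X$.*

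*(a) Suppose that continuous functions $f_\eta$ converge to $f$ uniformly on the closure of $U$ as $\eta\to0$. Let $X_\eta$ be closed sets such that every point of $X$ is a limit of points $x_\eta\in X_\eta$, and every cluster point of any family $x_\eta\in X_\eta$ lies in $X$. Then $U$ is a well of $f_\eta$ on $X_\eta$ for all small $\eta$.*

*(b) Suppose that $X=\{x\in X'\mid R(x)=0\}$, where $X'$ is closed and $R$ is continuous and nonnegative on $X'$. Then $U$ is a well of $f+\kappa R$ on $X'$ for all large $\kappa$.*

*Proof.* Let $x\in X\cap U$ be the point from the definition of a well. If either assertion fails, there is a sequence of feasible points in $\partial U$ at which the perturbed objective does not exceed its value at $x$, or, in case (a), at feasible points converging to $x$. Any cluster point $x'$ of this sequence belongs to $X\cap\partial U$ and satisfies $f(x')\le f(x)$, which is impossible. ∎

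We now construct the ellipsoids. Put
$$
p=\lceil d/2\rceil,\qquad D=2\lfloor p/2\rfloor,\qquad\ell=\lceil p/2\rceil-2,\qquad N=(\ell+2)D/2 .
$$
Then $D\ge2$ is even, $\ell\ge0$, and $N=\lfloor p^2/4\rfloor\ge\lfloor d^2/16\rfloor$.

**Step 1. A function with $N$ isolated zeros.** Let $\pi(w)$ be a real polynomial of degree $N$ with distinct real roots, and let $\Delta(w)=\prod_{j=1}^{\ell}(j+w^D)$. Decomposition into partial fractions gives
$$
\frac{\pi(w)^2}{\Delta(w)}=r_0(w)+\sum_{j=1}^\ell\frac{r_j(w)}{j+w^D},\qquad\deg r_0=2D,\quad\deg r_j<D\ \ (j\ge1).
$$

The roots of $j+w^D$ are simple and nonreal. Choose square roots of $-r_j$ at these points, with conjugate values at conjugate points. Interpolation gives a real polynomial $b_j$ of degree less than $D$ such that $j+w^D$ divides $b_j^2+r_j$. Consequently,
$$
\frac{\pi(w)^2}{\Delta(w)}=b_0(w)-\sum_{j=1}^\ell\frac{b_j(w)^2}{j+w^D}
$$
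for a polynomial $b_0$ of degree at most $2D$.

For $(w,y)\in\mathbb R\times\mathbb R^\ell$ define
$$
\begin{aligned}
\varphi(w,y)&=b_0(w)+\sum_{j=1}^\ell\big((j+w^D)y_j^2-2b_j(w)y_j\big)\\
&=\frac{\pi(w)^2}{\Delta(w)}+\sum_{j=1}^\ell(j+w^D)\Big(y_j-\frac{b_j(w)}{j+w^D}\Big)^2 .
\end{aligned}
$$
This function is nonnegative and has exactly $N$ zeros, so it has $N$ pairwise disjoint wells. By Lemma 5(a), we can fix $\varepsilon>0$ so small that the same is true of
$$
\varphi_\varepsilon(w,y)=\varphi(w,y)+\varepsilon^2w^D\sum_{i=1}^{D-1}w^{2i}.
$$

**Step 2. Reduction to two quadratic constraints.** Introduce variables $v\in\mathbb R^D$, $y,y'\in\mathbb R^\ell$ and $t_1,t_2\in\mathbb R$. Their number is $2p-2$. If $d$ is even, add one more variable $\zeta$; if $d$ is odd, read $\zeta=0$ below. In both cases there are $d-1$ variables. Put
$$
Y=(\varepsilon v_1,\dots,\varepsilon v_{D-1},y),\qquad Y'=(\varepsilon v_2,\dots,\varepsilon v_D,y').
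$$
Let $X\subset\mathbb R^{d-1}$ be defined by the two quadratic equations
$$
t_1=\|Y\|^2,\qquad t_2=2\langle Y,Y'\rangle-v_1t_1.\tag{16}
$$

On $X$ the quadratic polynomial $R=\|Y'\|^2-v_1t_2+\zeta^2$ satisfies
$$
R=\|Y'-v_1Y\|^2+\zeta^2 .
$$
Hence $R\ge0$ on $X$. Writing $w=v_1$, one sees that $R$ vanishes on $X$ exactly when $v_i=w^i$ for all $i$, $y'=wy$ and $\zeta=0$. Thus $X\cap\{R=0\}$ is the graph of a polynomial map of $(w,y)$.

Choose affine functions $\widehat b_j(v)$, $j\ge1$, and a quadratic polynomial $\widehat b_0(v)$ such that $\widehat b_j(w,\dots,w^D)=b_j(w)$ for all $j\ge0$. The quadratic polynomial
$$
f=\widehat b_0(v)+v_Dt_1+\sum_{j=1}^\ell\big(jy_j^2-2\widehat b_j(v)y_j\big)
$$
equals $\varphi_\varepsilon(w,y)$ on this graph. The products of the wells of $\varphi_\varepsilon$ with a large ball in the remaining coordinates are wells of $f$ on the graph. By Lemma 5(b), for a large $\kappa$ the quadratic polynomial $f_1=f+\kappa R$ has $N$ pairwise disjoint wells on $X$.

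**Step 3. Reduction to the sphere.** Replace the first equation in (16) with
$$
t_1=\|Y\|^2+\eta\big(v_D^2+\|y'\|^2+t_1^2+t_2^2+\zeta^2\big),\qquad\eta>0.\tag{17}
$$
The Jacobian of (16) with respect to $(t_1,t_2)$ is invertible everywhere. By the implicit function theorem, Lemma 5(a) applies, so the wells persist for small $\eta$. Fix such an $\eta$.

The quadratic part of (17) is positive definite, and the hypersurface passes through the origin with nonzero gradient. It is therefore the boundary of an ellipsoid. After an affine change of variables the two constraints become $\|x\|^2=1/2$ and $q(x)=0$, where $q$ is a quadratic polynomial.

Write $u=(x,u_d)\in\mathbb R^d$, and let $\widehat q$ be the quadratic form with $\widehat q(x,1/\sqrt2)=q(x)$. The feasible set, placed at height $u_d=1/\sqrt2$, is the zero set of $\widehat q(u)^2+(u_d-1/\sqrt2)^2$ on the unit sphere. By Lemma 5(b), for a large $\kappa'$ the function
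$$
f_1(x)+\kappa'\,\widehat q(u)^2+\kappa'\big(u_d-1/\sqrt2\big)^2
$$
has $N$ pairwise disjoint wells on the unit sphere. There it can be written as
$$
\psi(u)=F(u)+\langle c,u\rangle+G(u)^2,
$$
where $F$ and $G$ are quadratic forms and $c\in\mathbb R^d$.

**Step 4. The ellipsoids.** For small $\tau>0$ the functions
$$
h_1(u)=\sqrt{\|u\|^2+4\tau G(u)}-\tau^2\langle c,u\rangle,\qquad h_2(u)=2\sqrt{\|u\|^2+2\tau G(u)+\tau^2F(u)}
$$
are support functions of ellipsoids. As $\tau\to0$, these ellipsoids converge to the concentric balls of radii $1$ and $2$. Uniformly on the unit sphere one has
$$
\begin{aligned}
h_1&=1+2\tau G-2\tau^2G^2-\tau^2\langle c,u\rangle+O(\tau^3),\\
h_2&=2+2\tau G+\tau^2F-\tau^2G^2+O(\tau^3).
\end{aligned}
$$
Hence $(\delta-1)/\tau^2\to\psi$ uniformly on the sphere. By Lemma 5(a), $\delta$ has $N$ pairwise disjoint wells for all small $\tau$.

Finally, translate $\mathcal E_1$ by a small vector $z$. This subtracts $\langle z,u\rangle$ from $\delta$ and preserves the wells. For almost every $z$ the resulting function is a Morse function on the sphere, and then each well contains a strict local minimiser. Lemma 4 yields $N$ distinct strict local minimisers of problem (1). This completes the proof of Theorem 3. ∎

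## 4. Conclusions

The number of strict local minima of the distance between the boundaries of two nested ellipsoids can grow quadratically with the dimension, and no faster. However, for any two ellipsoids its average over their sizes is at most four, and this constant is sharp. The same holds for the CDT problem, and a dimension-free bound is valid for any fixed number of ellipsoidal constraints.

Several questions remain open. We do not know whether the best constant in (13) equals $2^m$ for $m\ge3$, as it does for $m=1$ and $m=2$, or whether the power of $\sigma$ in (14) is optimal. Our estimates also do not provide a rule for choosing starting points that reaches every local minimum.

## References

[1] W. Ai, M. Zhang, and J. Yuan. New results on the local-nonglobal minimizers of the generalized trust-region subproblem. arXiv:2409.01697, 2024.

[2] I. M. Bomze and M. L. Overton. Narrowing the difficulty gap for the Celis–Dennis–Tapia problem. *Math. Program.*, 151:459–476, 2015.

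[3] M. R. Celis, J. E. Dennis, and R. A. Tapia. A trust region strategy for nonlinear equality constrained optimization. In *Numerical Optimization 1984*, pages 71–82. SIAM, 1985.

[4] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[5] A. Degtyarev, I. Itenberg, and V. Kharlamov. On the number of components of a complete intersection of real quadrics. arXiv:0806.4077, 2008.

[6] M. V. Dolgopolik. The alternating direction method of multipliers for finding the distance between ellipsoids. arXiv:2011.08933, 2020.

[7] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA*, 35:652–655, 1949.

[8] Y. V. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.*, 154:466–490, 2014.

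[9] S. Iwata, Y. Nakatsukasa, and A. Takeda. Computing the signed distance between overlapping ellipsoids. *SIAM J. Optim.*, 25:2359–2384, 2015.

[10] A. Lerario and E. Lundberg. Gap probabilities and applications to geometry and random topology. arXiv:1309.5661, 2013.

[11] J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*, 4:159–176, 1994.

[12] A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Appl. Math. Comput.*, 24:101–113, 1987.

[13] J. Nie and K. Ranestad. Algebraic degree of polynomial optimization. *SIAM J. Optim.*, 20:485–502, 2009.

[14] M. Passare and H. Rullgård. Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Math. J.*, 121:481–507, 2004.

[15] M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 2:60–66, 1973.

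[16] M. Song, H. Liu, and Y. Xia. On local minimizers of quadratically constrained nonconvex homogeneous quadratic optimization with at most two constraints. arXiv:2107.05816, 2021.

[17] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51:385–463, 2004.
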